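\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SPI}{\mathrm{SPI}}

\title{Reusing Each Policy for Many Reward Updates\\ Gives the Optimal Rate for Joint Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alignment with Integrated Human Feedback (AIHF) fits one reward model to demonstrations and preferences, subject to the policy being optimal for that reward. Its expensive operation is the policy update. Li et al.\ (2024) proved that $K$ policy updates reduce the squared gradient norm of the AIHF objective to $\cO(K^{-1/2})$. The best rate we know of in bi-level reinforcement learning is $\cO(K^{-1})$, that of exact gradient ascent. We prove the rate $\cO(K^{-2})$, for the same nonlinear rewards and the same policy update as Li et al. Accuracy $\epsilon$ then takes $\cO(\epsilon^{-1/2})$ policy updates and $\cO(\epsilon^{-3/2})$ samples, where their theorem needs $\cO(\epsilon^{-2})$ of each. We also show that the exponent $2$ is optimal. With $K$ calls to an exact policy solver and $N\ge K^4$ samples, the minimax squared gradient norm is $\Theta((K\log N)^{-2})$. The constants do not depend on the number of states, actions or reward parameters.
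\end{abstract}

\section{Introduction}

Language models and robot controllers are routinely tuned with two kinds of human input: demonstrations of the desired behavior, and comparisons between alternatives. The usual pipeline handles them in separate stages \citep{ouyang}. \citet{li} proposed instead to learn a single reward model from both. Their formulation, Alignment with Integrated Human Feedback (AIHF), is a bi-level problem. The upper level maximizes the likelihood $L(\theta)$ of all the data, and the lower level makes the policy optimal for the reward with parameter $\theta$.

The price of the joint approach is that the policy has to be retrained as the reward changes. A policy update changes the model at every state, and for a language model it means a round of reinforcement learning (RL). It is far more expensive than generating and scoring one response. So it is natural to ask how many policy updates are needed to reach $\E\|\nabla L\|^2\le\epsilon$.

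The main theorem of \citet{li} gives $\cO(\epsilon^{-2})$. Methods for bi-level RL use $\cO(\epsilon^{-1})$ lower-level solves \citep{saxena}. That count looks final, because a general smooth function requires $\Omega(\epsilon^{-1})$ exact gradients \citep{carmon20}. However, a policy contains much more information than one gradient.

{\bf Contribution.} We determine the number of policy updates that AIHF requires.
\begin{itemize}
\item We give an algorithm with $\E\|\nabla L\|^2=\cO(K^{-2})$ after $K$ steps of soft policy iteration and $\cO(K^3)$ samples (Theorem~\ref{thm:main}). The returned policy is optimal for the returned reward up to an error exponentially small in $K$. This improves both rates in the theorem of \citet{li}, and uses fewer samples for a given accuracy.
\item We prove that no algorithm with $K$ policy updates and $N$ samples does better than order $(K\log(KN))^{-2}$, even if every update solves the lower level exactly (Theorem~\ref{thm:lower}).
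\item We show that the logarithm is real: for $N\ge K^4$ the minimax rate is $\Theta((K\log N)^{-2})$ (Theorem~\ref{thm:minimax}).
\end{itemize}
Our algorithm restarts rollouts from states it has already visited. For a language model this means continuing a prefix more than once. Under the ergodicity assumption of \citet{li} restarts can be simulated, so Theorem~\ref{thm:main} applies in their setting with no further requirement.

\section{Preliminaries and Related Work}

\subsection{Notation}

{\bf The MDP Model.} The state space $\mathcal S$ and the action space $\mathcal A$ are finite. The transition kernel is $P$, the initial distribution is $\rho$, the discount is $\gamma\in[0,1)$, and $H:=1/(1-\gamma)$. We write $(PV)(s,a)=\E_{s'\sim P(\cdot|s,a)}V(s')$. The reward is $r(s,a;\theta)$ with $\theta\in\mathbb R^d$, and $r_\theta$ denotes the table $r(\cdot,\cdot;\theta)$. A trajectory $\tau$ has return $R(\tau;\theta)=\sum_{t\ge0}\gamma^tr(s_t,a_t;\theta)$. For a language model, a state is a prompt with a partial response, an action is a token, and $P$ is deterministic.

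{\bf Regularized Values.} Fix a temperature $\beta>0$ and a reference policy $\pi^0$. All policies have full support. Define
\[
V^\pi_\theta(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^t\Big(r(s_t,a_t;\theta)-\beta\log\frac{\pi(a_t|s_t)}{\pi^0(a_t|s_t)}\Big)\Big|s_0=s\Big],\qquad Q^\pi_\theta=r_\theta+\gamma PV^\pi_\theta .
\]
The optimal value $V_\theta=\max_\pi V^\pi_\theta$ is attained by
\begin{equation}\label{eq:opt}
\pi_\theta=\pi^0\exp\big((r_\theta+\gamma PV_\theta-V_\theta)/\beta\big).
\end{equation}
One step of \emph{soft policy iteration} evaluates $V^\pi_\theta$ and $Q^\pi_\theta$, and returns
\begin{equation}\label{eq:spi}
\SPI(\pi,\theta):=(\pi^+,V^\pi_\theta),\qquad \pi^+(a|s)\propto\pi^0(a|s)\exp\big(Q^\pi_\theta(s,a)/\beta\big).
\end{equation}

{\bf Human Feedback Data.} Demonstrations $\tau^{\rm E}\sim\mathcal D$ are generated in the MDP from $\rho$ by an arbitrary, possibly history-dependent, expert. When $P$ is deterministic, any finite set of trajectories qualifies, with $\rho$ the distribution of its prompts. Preference pairs $(\tau_w,\tau_l)\sim\mathcal P$ have an arbitrary distribution.

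\subsection{The AIHF Problem and Its Known Guarantee}

Let $w_1>0$ and let $\sigma$ be the sigmoid. The AIHF problem is to maximize
\begin{equation}\label{eq:aihf}
L(\theta)=w_1\,\E_{\mathcal D}\Big[\sum_{t\ge0}\gamma^t\log\pi_\theta(a_t|s_t)\Big]+\E_{\mathcal P}\Big[\log\sigma\big(R(\tau_w;\theta)-R(\tau_l;\theta)\big)\Big].
\end{equation}
Since $L\le0$, the initial gap $\Delta:=\sup L-L(\theta_0)$ is finite. We use the following assumption of \citet{li}.

\begin{assumption}\label{as}
For all $(s,a)$, the map $\theta\mapsto\nabla_\theta r(s,a;\theta)$ is bounded in norm by $L_r>0$ and is $L_g$-Lipschitz, with $L_g>0$.
\end{assumption}

\citet[Theorem 4.1]{li} also assume that the chain is ergodic under every policy. Each iteration that they analyze takes one step \eqref{eq:spi}, producing $\pi_{k+1}$, and draws one demonstration, one rollout and one preference pair. With the best stepsize, the averages over $K$ iterations of $\E\|\log\pi_{k+1}-\log\pi_{\theta_k}\|_\infty$ and of $\E\|\nabla L(\theta_k)\|^2$ are both $\cO(K^{-1/2})$. The constant in the second bound contains $\sqrt{|\mathcal S||\mathcal A|}$.

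We count policy steps, draws from $\mathcal D$ and $\mathcal P$, and \emph{simulation cost}. The last is the number of sampled states, of actions sampled from a stored policy, and of simulated pairs $(s,a)$ at which the reward model is called.

\subsection{Rates for Inverse RL and Bi-level RL}

The analysis of \citet{li} extends that of maximum likelihood inverse RL \citep{zeng}, which has the same rate. Later work on inverse RL studies overparameterized networks \citep{zhang} and fast statistical rates \citep{schlag}.

In bi-level RL, \citet{gaur25} obtain $\tilde\cO(\epsilon^{-1})$ outer iterations and $\tilde\cO(\epsilon^{-3})$ samples. \citet{saxena} obtain $\cO(\epsilon^{-1})$ outer iterations and $\tilde\cO(\epsilon^{-2})$ samples, and \citet{gaur26} reach the latter sample bound in a single loop. These papers allow other upper-level objectives and learn their critics from data, so their sample counts are not directly comparable with ours. All of them update the policy in every outer iteration.

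The sample order $\epsilon^{-3/2}$ is the usual one for variance reduction, in single-level problems \citep{fang} and in bi-level problems with a strongly convex lower level \citep{khanduri}. We claim no novelty for that exponent. Our reward updates are the normalized SPIDER steps of \citet{fang}, built on the recursive estimator of \citet{nguyen}.

\subsection{Other Related Techniques}

Reusing one sampler for nearby parameters goes back at least to Monte Carlo maximum likelihood \citep{geyer}, and was used for inverse RL by \citet{finn}. The closest idea is that of \citet{carmon21}. They minimize a maximum of convex losses by computing a softmax distribution once and reusing it throughout a ball. Our objective is not concave, and the effect of a change in reward passes through a nonlinear Bellman equation.

Recursive sampling for that equation was developed by \citet{grill} and \citet{meunier}. Our estimator adapts the branching representations of nonlinear equations in \citet{mckean} and \citet{htt}. The change of reference in Lemma~\ref{lem:ref} is a form of reward shaping \citep{ng}. Local quadratic convergence of policy iteration is known \citep{puterman,cen}, and we prove the version that we need. Our lower bound uses the idea of a chain that is revealed one link at a time \citep{carmon20}.

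\section{Alignment Relative to a Fixed Policy}

\subsection{An Anchored Formulation}

An \emph{anchor} is any pair $(\bar\pi,\bar V)$ of a policy and a function on $\mathcal S$. Its \emph{residual} at $\theta$ is the table
\begin{equation}\label{eq:res}
c_\theta:=\frac{r_\theta+\gamma P\bar V-\bar V}{\beta}-\log\frac{\bar\pi}{\pi^0}.
\end{equation}
By \eqref{eq:opt}, the anchor $(\pi_\theta,V_\theta)$ has zero residual at $\theta$. For any fixed anchor, $c_{\theta'}-c_\theta=(r_{\theta'}-r_\theta)/\beta$. The lower-level problem can be written in terms of $\bar\pi$ and $c_\theta$.

\begin{lemma}\label{lem:ref}
The function $v_\theta:=(V_\theta-\bar V)/\beta$ is the unique solution $w$ of
\begin{equation}\label{eq:fix}
\E_{a\sim\bar\pi(\cdot|s)}\exp\big(c_\theta(s,a)+\gamma Pw(s,a)-w(s)\big)=1\qquad\text{for all }s.
\end{equation}
Moreover $A_\theta:=\log(\pi_\theta/\bar\pi)$ equals $c_\theta+\gamma Pv_\theta-v_\theta$, and $\|A_\theta\|_\infty\le2H\|c_\theta\|_\infty$.
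\end{lemma}

\subsection{Specification of the Estimator}

Expanding the exponential in \eqref{eq:fix} suggests three mutually recursive random functions of $\theta$. Every call uses fresh randomness.
\begin{itemize}
\item $\hat v(s)$: draw $t\ge0$ with probability $(1-\gamma)\gamma^t$, run $\bar\pi$ from $s_0=s$ up to $(s_t,a_t)$, and return $H\big(c_\theta(s_t,a_t)+\hat Z(s_t,a_t)\big)$.
\item $\hat Z(s,a)$: draw $M$ with $\mathbb P(M=j)=2^{-j}/j!$ for $j\ge2$, and $M=0$ otherwise. If $M=0$, return $0$. Otherwise return the product of $M$ independent copies of $2\hat A(s,a)$.
\item $\hat A(s,a)$: draw $s'\sim P(\cdot|s,a)$ and return $c_\theta(s,a)+\gamma\hat v(s')-\hat v(s)$.
\end{itemize}
The sampled tree does not depend on $\theta$. One tree can therefore be evaluated, and differentiated, at several parameters. Set
\[
c_0:=\frac1{200H^2},\qquad L_v:=\frac{2HL_g}{\beta}+\frac{400H^3L_r^2}{\beta^2}.
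\]

\begin{lemma}\label{lem:est}
A call to $\hat v$ uses fewer than three rollouts in expectation. If drawing an action from $\bar\pi$ has expected cost at most $C\ge1$ at every state, the call has expected simulation cost at most $9HC$. On any open ball of parameters where $\|c_\theta\|_\infty\le c_0$, the following hold.
\begin{itemize}
\item[(a)] Almost surely, $|\hat A|+|\hat Z|\le1$, $\|\nabla\hat v\|\le2HL_r/\beta$, and $\nabla\hat v$ is $L_v$-Lipschitz.
\item[(b)] $\E\hat v=v_\theta$, $\E\hat A=A_\theta$, and $\E\hat Z=e^{A_\theta}-1-A_\theta$.
\end{itemize}
\end{lemma}

\subsection{Why can fewer policy updates than gradient steps suffice?}

Informally, while the gradient norm exceeds $\sqrt\epsilon$, gradient flow gains at least $\sqrt\epsilon$ per unit of distance. It therefore meets an $\epsilon$-stationary point within distance $\Delta/\sqrt\epsilon$. Gradient ascent needs $1/\epsilon$ iterations only because its steps are as short as $\sqrt\epsilon$. By Lemma~\ref{lem:est}, one anchor gives unbiased gradients on a ball whose radius does not shrink with $\epsilon$. The number of policy updates should thus scale with the length of the path.

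\section{Proposed Algorithm for AIHF Training}

The algorithm works in rounds. Each round takes one policy step and then moves the reward parameter by a total distance of at most
\[
\delta:=\frac{\beta}{400H^2L_r}.
\]

{\bf Policy Alignment Step.} The new anchor is $\SPI(\pi,\bar\theta)$, where $\pi$ is the previous policy and $\bar\theta$ is the current parameter. Its residual can be read off pointwise from what the step has computed:
\[
c_\theta=(r_\theta-r_{\bar\theta}+Q^\pi_{\bar\theta}-V^\pi_{\bar\theta})/\beta-\log(\pi^+/\pi^0).
\]
The next lemma shows that one step per round is enough, after a warm start.

\begin{lemma}\label{lem:spi}
(a) If $(\bar\pi,\bar V)$ has residual $c$ at $\theta$, then $\SPI(\bar\pi,\theta)$ has a residual $c^+$ at $\theta$ with $\|c^+\|_\infty\le\frac12H^2\|c\|_\infty^2$.

(b) After $j\ge1$ steps at $\theta_0$, starting from $\pi^0$, the residual at $\theta_0$ has norm at most $2H\gamma^{j-1}\|r_{\theta_0}\|_\infty/\beta$.
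\end{lemma}

{\bf Reward Alignment.} A \emph{sample} $\xi$ consists of a demonstration, a preference pair, a state $s_0\sim\rho$, and a tree for $\hat v(s_0)$ under the current anchor. Define
\[
f(\theta;\xi):=w_1\Big(\frac{R(\tau^{\rm E};\theta)}{\beta}-\hat v(s_0)\Big)+\log\sigma\big(R(\tau_w;\theta)-R(\tau_l;\theta)\big),
\]
and the constants
\[
G:=\frac{3w_1HL_r}{\beta}+2HL_r,\quad L_c:=w_1\Big(\frac{HL_g}{\beta}+L_v\Big)+2HL_g+H^2L_r^2,\quad \nu^2:=G^2+L_c^2\delta^2 .
\]

\begin{lemma}\label{lem:grad}
Suppose the anchor satisfies $\|c_{\bar\theta}\|_\infty\le c_0/4$. On the open ball of radius $3\delta/2$ around $\bar\theta$, we have $\|c_\theta\|_\infty\le c_0$ and $\E\nabla f(\theta;\xi)=\nabla L(\theta)$. On this ball $\nabla f(\cdot;\xi)$ is almost surely bounded by $G$ and $L_c$-Lipschitz, and hence so is $\nabla L$.
\end{lemma}

Thus the gradient estimate has no bias, although the sampling policy is out of date and was never exactly optimal. Algorithm~\ref{alg} combines the two steps.

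\begin{algorithm}[t]
\caption{AIHF with policy reuse}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $\theta_0$, and integers $K,n\ge1$ and $J\ge0$. Set $\eta=\delta/n$.
\STATE {\bf Warm Start:} from $\pi^0$, take $K_0=\lceil H\log(1+1600H^3\|r_{\theta_0}\|_\infty/\beta)\rceil$ policy steps at $\theta_0$ to get $\bar\pi_{-1}$.
\FOR{$k=0,\dots,K-1$}
\STATE {\bf Policy Alignment:} $(\bar\pi_k,\bar V_k)=\SPI(\bar\pi_{k-1},\theta_k)$. All samples of the round use this anchor.
\STATE {\bf Estimating Gradient:} set $\theta_{k,0}=\theta_k$, and let $g_{k,0}$ average $\nabla f(\theta_k;\xi)$ over $n$ fresh samples.
\FOR{$t=0,\dots,n-1$}
\STATE {\bf Reward Alignment:} $\theta_{k,t+1}=\theta_{k,t}+\eta\,g_{k,t}/\|g_{k,t}\|$, with $0/0=0$.
\STATE Draw a fresh $\xi$ and set $g_{k,t+1}=g_{k,t}+\nabla f(\theta_{k,t+1};\xi)-\nabla f(\theta_{k,t};\xi)$.
\ENDFOR
\STATE Set $\theta_{k+1}=\theta_{k,n}$.
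\ENDFOR
\STATE Let $\bar g$ be the mean of $\|g_{k,t}\|$ over $k<K$, $t<n$. Among these indices, draw $(\hat k,\hat t)$ uniformly from those with $\|g_{k,t}\|\le2\bar g$.
\STATE {\bf Output:} $\hat\theta=\theta_{\hat k,\hat t}$, and the policy $\hat\pi$ obtained from $\bar\pi_{\hat k}$ by $J$ policy steps at $\hat\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the output of Algorithm~\ref{alg} satisfies
\begin{subequations}
\begin{align}
\|\log\hat\pi-\log\pi_{\hat\theta}\|_\infty&\le4\cdot400^{-2^J}\quad\text{almost surely},\label{eq:rate-a}\\
\E\|\nabla L(\hat\theta)\|^2&\le\frac{8\Delta^2}{\delta^2K^2}+\frac{40\nu^2}{n}.\label{eq:rate-b}
\end{align}
\end{subequations}
It uses $K_0+K+J$ policy steps, $2Kn$ demonstrations and $2Kn$ preference pairs, and its expected simulation cost is at most $20HKn$. In particular, $n=K^2$ and $J=\lceil\log_2K\rceil$ make the two bounds $\cO(400^{-K})$ and $\cO(K^{-2})$.
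\end{theorem}

So both errors fall below $\epsilon$ after $\cO(\epsilon^{-1/2})$ policy steps and $\cO(\epsilon^{-3/2})$ samples and reward updates. The proofs are in the appendix. We note three special cases.

{\bf Ergodic MDPs without Restarts.} If the chain is irreducible under $\pi^0$, as \citet{li} assume, we can restart at $s$ by running $\pi^0$ until it reaches $s$. By the strong Markov property the law of the algorithm is unchanged. The bound on simulation cost is multiplied by at most one plus the largest expected hitting time, which does not depend on $\epsilon$.

{\bf Inexact Policy Updates for Language Models.} If $P$ is deterministic, \eqref{eq:res} can be evaluated for any actor and critic. The proof of \eqref{eq:rate-b} needs only that $\|c_{\theta_k}\|_\infty\le c_0/4$ in each round. Any RL subroutine that meets this fixed tolerance can replace \eqref{eq:spi}, with no error floor.

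{\bf Inverse RL.} Dropping the preference term and taking $\pi^0$ uniform gives the same improvement for the problem of \citet{zeng}.

\section{Optimality of the Rate}

To state a lower bound, we give the algorithm unlimited computation and full knowledge of $P$, $\rho$ and $\pi^0$. It learns about the reward model through two kinds of adaptive queries.
\begin{itemize}
\item A \emph{policy query} at $\theta$ returns the complete tables $r_\theta$ and $\nabla_\theta r_\theta$.
\item A \emph{sample query} names a pair $(s,a)$, or asks for a draw from $\mathcal D$ or $\mathcal P$. It returns the entire function $r(s,a;\cdot)$ for each pair involved.
\end{itemize}
A \emph{$(K,N)$-algorithm} may be randomized. It makes at most $K$ policy queries, and at most $N$ sample queries in expectation.

One policy query suffices to run any RL method on $r_\theta$ for any length of time, to compute $\pi_\theta$ exactly, and to draw arbitrarily many rollouts from it. The model therefore contains Algorithm~\ref{alg} and the algorithm of \citet{li}.

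\begin{theorem}\label{thm:lower}
Fix $\gamma\in[0,1)$, positive $\beta,w_1,L_r,L_g$, and integers $K,N\ge1$. Let $d=8(K+2)$. For every $(K,N)$-algorithm there is an instance of \eqref{eq:aihf} on $\mathbb R^d$ that satisfies Assumption~\ref{as}, has $r_{\theta_0}=0$ and $\Delta\le w_1H$, and on which
\[
\|\nabla L(\hat\theta)\|\ge\frac{w_1HL_r}{8640\,\beta d\,\big(17+4\log(dN)+2L_r^2/(\beta L_g)\big)}
\]
with probability at least $1/2$. The instance has one state, so it is ergodic.
\end{theorem}

For polynomial $N$, Theorem~\ref{thm:main} is therefore optimal up to a factor $\log^2K$. This factor can be recovered by replacing most policy updates with rejection sampling.

\begin{theorem}\label{thm:minimax}
Fix $\gamma,\beta,w_1,L_r,L_g$ as above, and $\Delta_0\ge w_1H$. For all sufficiently large $K$ and all $N\ge K^4$,
\[
\inf_{(K,N)\text{-algorithms}}\ \sup_{\text{instances}}\ \E\|\nabla L(\hat\theta)\|^2=\Theta\Big(\frac1{K^2\log^2N}\Big).
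\]
The supremum is over instances of all sizes that satisfy Assumption~\ref{as} and $\Delta\le\Delta_0$. The implied constants depend only on the fixed quantities.
\end{theorem}

The algorithm behind the upper bound uses a policy query only to obtain a sampler for $\pi_\theta$. Its data draws and its simulation cost together are at most $N$ in expectation.

\section{Conclusion}

The number of policy updates needed for joint alignment is governed by the distance that the reward parameter travels. This gives the rate $\cO(K^{-2})$, and the exact order $(K\log N)^{-2}$ when $N\ge K^4$. Some questions remain. The upper and lower bounds on the number of policy updates differ by a factor of order $H^2$, up to logarithms. For stochastic transitions we assume exact policy evaluation, as \citet{li} do. The lower bound does not cover subroutines that train a policy on rewards involving parameters never submitted as policy queries. Finally, we have not optimized the constants or tested the method empirically.

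\appendix
\section{Appendix}

The standard facts that we use, including the definition of the soft Bellman operator $\cT_\theta$, are collected in Appendix~\ref{app:aux}.

\subsection{Proofs of the Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:ref}}

For any $w$, put $V=\bar V+\beta w$. By \eqref{eq:res},
\[
\pi^0\exp\big((r_\theta+\gamma PV-V)/\beta\big)=\bar\pi\exp(c_\theta+\gamma Pw-w).
\]
Summing over actions shows that \eqref{eq:fix} is equivalent to $V=\cT_\theta V$, that is, to $V=V_\theta$. For $w=v_\theta$ the left side is $\pi_\theta$, which gives the formula for $A_\theta$.

Next, \eqref{eq:fix} says that $v_\theta=\log\E_{\bar\pi}\exp(c_\theta+\gamma Pv_\theta)$. Hence $\|v_\theta\|_\infty\le\|c_\theta\|_\infty+\gamma\|v_\theta\|_\infty$, so $\|v_\theta\|_\infty\le H\|c_\theta\|_\infty$. Finally $\|A_\theta\|_\infty\le(1+\gamma H+H)\|c_\theta\|_\infty=2H\|c_\theta\|_\infty$.

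\subsubsection{Proof of Lemma~\ref{lem:est}}

{\bf Cost.} The calls to $\hat v$ form a Galton--Watson tree with $2M$ children per node, and $\E M=(\sqrt e-1)/2<1/3$. The tree is thus finite almost surely, with fewer than three nodes in expectation. Given its ancestors, a node draws $H$ actions and $H-1+\E M\le H$ states in expectation, and calls the reward model at one pair. Its expected cost is at most $HC+H+1\le3HC$, and the total is at most $9HC$.

{\bf Proof of (a).} Write $\ell_1=L_r/\beta$ and $\ell_2=L_g/\beta$. Each entry of $c_\theta$ has a gradient that is bounded by $\ell_1$ and $\ell_2$-Lipschitz. We show by induction on the height of the tree that, on the ball,
\begin{equation}\label{eq:ind}
|\hat v|\le2Hc_0,\qquad\|\nabla\hat v\|\le2H\ell_1,\qquad\mathrm{Lip}(\nabla\hat v)\le L_v .
\end{equation}
This is clear when $M=0$. Let $M\ge2$, and suppose the children satisfy \eqref{eq:ind}. Then each factor $X=2\hat A$ satisfies
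\[
|X|\le10Hc_0=\frac1{20H}=:y,\qquad\|\nabla X\|\le10H\ell_1,\qquad\mathrm{Lip}(\nabla X)\le2\ell_2+4L_v .
\]
Since $y\le1/20$, we have $My^{M-1}\le2y$ and $M(M-1)y^{M-2}\le2$. The product rule gives
\[
|\hat Z|\le y^2=\frac{c_0}2,\qquad\|\nabla\hat Z\|\le2y\cdot10H\ell_1=\ell_1,\qquad\mathrm{Lip}(\nabla\hat Z)\le2y(2\ell_2+4L_v)+200H^2\ell_1^2 .
\]
As $\hat v=H(c_\theta+\hat Z)$, the first two bounds in \eqref{eq:ind} follow. For the third, $L_v=2H\ell_2+400H^3\ell_1^2$ gives
\[
\mathrm{Lip}(\nabla\hat v)\le H\ell_2+0.2\,\ell_2+0.4\,L_v+200H^3\ell_1^2\le2H\ell_2+360H^3\ell_1^2\le L_v .
\]
The same estimates show that $|\hat A|+|\hat Z|\le y/2+y^2\le1$.

{\bf Proof of (b).} Fix $\theta$ in the ball. All variables are bounded, so we may set $w(s)=\E\hat v(s)$ and $A=c_\theta+\gamma Pw-w$. Then $\E\hat A=A$. The factors of $\hat Z(s,a)$ are independent, so
\[
\E\hat Z=\sum_{j\ge2}\frac{2^{-j}}{j!}(2A)^j=e^A-1-A .
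\]
By the law of the rollout length, $w$ is the expected discounted sum of $c_\theta+e^A-1-A$ under $\bar\pi$. Its one-step equation reads
\[
w=\E_{\bar\pi}\big[c_\theta+e^A-1-A+\gamma Pw\big]=w+\E_{\bar\pi}e^A-1 .
\]
Thus $w$ solves \eqref{eq:fix}. Lemma~\ref{lem:ref} gives $w=v_\theta$ and $A=A_\theta$.

\subsubsection{Proof of Lemma~\ref{lem:spi}}

For $\SPI(\pi,\theta)$ we have $\beta\log(\pi^+/\pi^0)=Q^\pi_\theta-\cT_\theta V^\pi_\theta$. Its residual at $\theta$ is therefore
\begin{equation}\label{eq:cplus}
c^+=(\cT_\theta V^\pi_\theta-V^\pi_\theta)/\beta .
\end{equation}

(a) Put $w=(V^{\bar\pi}_\theta-\bar V)/\beta$ and $q=c+\gamma Pw$. By \eqref{eq:res},
\[
Q^{\bar\pi}_\theta-\beta\log(\bar\pi/\pi^0)=\bar V+\beta q .
\]
Averaging under $\bar\pi$ gives $w=\E_{\bar\pi}q$. Hence $\|q\|_\infty\le\|c\|_\infty+\gamma\|q\|_\infty$, so $\|q\|_\infty\le H\|c\|_\infty$. The same identity gives $\cT_\theta V^{\bar\pi}_\theta=\bar V+\beta\log\E_{\bar\pi}e^q$. By \eqref{eq:cplus}, $c^+=\log\E_{\bar\pi}e^q-\E_{\bar\pi}q$. Lemma~\ref{lem:aux2}(a) now gives $0\le c^+\le\|q\|_\infty^2/2$.

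(b) By \eqref{eq:cplus} and Lemma~\ref{lem:aux1},
\[
\beta\|c^+\|_\infty\le\|V_\theta-V^\pi_\theta\|_\infty,\qquad
\|V_\theta-V^{\pi^+}_\theta\|_\infty\le\|\cT_\theta V_\theta-\cT_\theta V^\pi_\theta\|_\infty\le\gamma\|V_\theta-V^\pi_\theta\|_\infty .
\]
Both $V_{\theta_0}$ and $V^{\pi^0}_{\theta_0}$ have norm at most $H\|r_{\theta_0}\|_\infty$. Apply the second inequality $j-1$ times and then the first.

\subsubsection{Proof of Lemma~\ref{lem:grad}}

On the ball, $\|c_\theta\|_\infty\le c_0/4+3\delta L_r/(2\beta)=c_0$, so Lemma~\ref{lem:est} applies. Demonstrations follow $\rho$ and $P$. Taking logarithms in \eqref{eq:opt} and telescoping therefore gives
\[
\E_{\mathcal D}\sum_t\gamma^t\log\frac{\pi_\theta(a_t|s_t)}{\pi^0(a_t|s_t)}=\frac{\E R(\tau^{\rm E};\theta)-\E_\rho V_\theta(s_0)}\beta .
\]
Since $V_\theta/\beta=\bar V/\beta+\E\hat v$, the functions $L$ and $\E f(\cdot;\xi)$ differ by a constant on the ball.

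The gradient of $R(\tau;\cdot)$ is bounded by $HL_r$ and is $HL_g$-Lipschitz. The first two derivatives of $\log\sigma$ are bounded by $1$ and $1/4$. So the gradient of the preference term is bounded by $2HL_r$ and is $(2HL_g+H^2L_r^2)$-Lipschitz. Adding the bounds of Lemma~\ref{lem:est}(a) yields $G$ and $L_c$. Dominated convergence gives $\nabla L=\E\nabla f$.

\subsection{Proof of Theorem~\ref{thm:main}}

The costs follow from Lemma~\ref{lem:est} with $C=1$, as there are $2Kn$ samples and each has expected simulation cost at most $1+9H$.

Let $c^k_\theta$ be the residual of the anchor of round $k$. We claim that
\begin{equation}\label{eq:inv}
\|c^k_{\theta_k}\|_\infty\le c_0/4\qquad\text{for all }k .
\end{equation}
For $k=0$, use Lemma~\ref{lem:spi}(b) with $j=K_0+1$, and $\gamma\le e^{-1/H}$. Suppose \eqref{eq:inv} holds for $k$. All iterates of round $k$, including $\theta_{k+1}$, lie within $n\eta=\delta$ of $\theta_k$. By Lemma~\ref{lem:grad} the residual $c^k$ has norm at most $c_0$ at each of them. Lemma~\ref{lem:spi}(a) gives $\|c^{k+1}_{\theta_{k+1}}\|_\infty\le H^2c_0^2/2=c_0/400$, which proves the claim.

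\subsubsection{Proof of \eqref{eq:rate-a}}

Let $y_j$ be $H^2/2$ times the norm of the residual at $\hat\theta$ after $j$ of the final policy steps. Then $y_0\le H^2c_0/2=1/400$, and $y_{j+1}\le y_j^2$ by Lemma~\ref{lem:spi}(a). By Lemma~\ref{lem:ref},
\[
\|\log\hat\pi-\log\pi_{\hat\theta}\|_\infty\le4y_J/H\le4\cdot400^{-2^J}.
\]

\subsubsection{Proof of \eqref{eq:rate-b}}\label{app:b}

This part uses only \eqref{eq:inv} and the fact that each anchor is fixed before the samples of its round are drawn.

Let $e_{k,t}=g_{k,t}-\nabla L(\theta_{k,t})$. By Lemma~\ref{lem:grad}, $\E\|e_{k,0}\|^2\le G^2/n$. Given the past, the increment $e_{k,t+1}-e_{k,t}$ has mean zero and second moment at most $L_c^2\eta^2$. Hence
\begin{equation}\label{eq:err}
\E\|e_{k,t}\|^2\le G^2/n+nL_c^2\eta^2=\nu^2/n .
\end{equation}
Smoothness of $L$ on the ball of round $k$ gives
\[
L(\theta_{k,t+1})\ge L(\theta_{k,t})+\eta\big(\|g_{k,t}\|-\|e_{k,t}\|\big)-L_c\eta^2/2,
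\]
and this also holds when $g_{k,t}=0$. Let $\bar e$ be the mean of $\|e_{k,t}\|$ over $k<K$, $t<n$. Summing over these indices and dividing by $Kn\eta=K\delta$ gives
\[
\bar g\le\frac\Delta{K\delta}+\bar e+\frac{L_c\delta}{2n}.
\]
By \eqref{eq:err} and Jensen's inequality, $\E\bar e^2\le\nu^2/n$. At least half of the indices satisfy $\|g_{k,t}\|\le2\bar g$. Given the run, each index is thus selected with probability at most $2/(Kn)$, and so $\E\|e_{\hat k,\hat t}\|^2\le2\nu^2/n$.

Now $\|\nabla L(\hat\theta)\|\le2\bar g+\|e_{\hat k,\hat t}\|$ and $L_c\delta\le\nu$. Minkowski's inequality gives
\[
\big(\E\|\nabla L(\hat\theta)\|^2\big)^{1/2}\le\frac{2\Delta}{K\delta}+\frac{(3+\sqrt2)\nu}{\sqrt n}.
\]
Squaring, and using $2(3+\sqrt2)^2<40$, proves \eqref{eq:rate-b}.

\subsection{Proof of Theorem~\ref{thm:lower}}

We hide $d$ special actions among many actions of zero reward. The $j$th special action also has zero reward unless the first $j-1$ coordinates of $\theta$ have the right signs. The gradient of $L$ stays large until all signs are right.

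\subsubsection{The Instance}

Let $\Lambda_0=16+4\log(dN)+2L_r^2/(\beta L_g)$. Let $U$ be the least positive integer with $\Lambda:=\frac23\log(dU)\ge\Lambda_0$. Then
\begin{equation}\label{eq:Lam}
\Lambda\le\Lambda_0+1,\qquad U\ge64N,\qquad e^\Lambda\ge2400\,d^2\Lambda .
\end{equation}
The last bound holds because $e^{\Lambda/2}\ge e^8d^2$ and $e^{\Lambda/2}\ge\Lambda$. Put $b=2\sqrt\Lambda$, $B=2b$ and $\lambda=L_r/(3\beta\sqrt\Lambda)$.

Draw signs $z_j\in\{\pm1\}$ and keys $\kappa_j\in\{1,\dots,U\}$, for $j=1,\dots,d$, independently and uniformly. Use the coordinates $x_j=\lambda z_j\theta_j$, and let $\theta_0=0$. With $\Phi$ the standard normal distribution function, define $\Gamma_0=1$ and
\begin{gather*}
\Gamma_j=\prod_{i\le j}\Phi(x_i-b),\qquad \chi_j=\Gamma_{j-1}-\Gamma_j=\Gamma_{j-1}\Phi(b-x_j)\ \ (j<d),\qquad\chi_d=\Gamma_{d-1},\\
F_j=\exp\Big(-\frac1d\sum_{i\le j}\Phi(x_i/B)\Big),\qquad h_j=-\log(\chi_jF_j)\ge0 .
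\end{gather*}
Note that $\sum_{j\ge i}\chi_j=\Gamma_{i-1}$, that $1\ge F_1\ge\dots\ge F_d\ge1/e$, and that $h_j$ depends only on $x_1,\dots,x_j$. Define a clipping function and a penalty by
\[
\omega(t)=\int_0^t\min\{1,(2-u/\Lambda)_+\}\,\mathrm du,\qquad p(x)=\frac1d\sum_{i=1}^d\int_0^{|x_i|/B}\min\{1,(u-1)_+\}\,\mathrm du .
\]
Then $\omega(t)=t$ on $[0,\Lambda]$, and $\omega(t)=3\Lambda/2$ for $t\ge2\Lambda$. As a function of $\theta$, the penalty does not depend on the signs.

There is one state. Two actions $a^+,a^-$ have reference probability $1/4$ each. A further $dU$ actions $(j,\kappa)$ have reference probability $1/(2dU)$ each. The rewards are
\[
r(a^\pm;\theta)=-\beta p(x),\qquad r\big((j,\kappa_j);\theta\big)=\beta\big(\tfrac32\Lambda-\omega(h_j(x))\big),\qquad r\big((j,\kappa);\theta\big)=0\ \ (\kappa\ne\kappa_j).
\]
The only demonstration always plays $a^+$. The only preference pair ranks it above the trajectory that always plays $a^-$, so the preference term of $L$ is constant. We arrange $r_{\theta_0}=0$ at the end of the proof.

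\subsubsection{Regularity and Initial Gap}

By Lemma~\ref{lem:aux2}(b), the Hessian of $h_j$ in $x$ is diagonal, with entries of absolute value at most $2$. Lemma~\ref{lem:aux2}(c) gives $\|\nabla h_j\|^2\le4h_j$.

The gradient of $\omega\circ h_j$ is $\omega'(h_j)\nabla h_j$. It vanishes where $h_j\ge2\Lambda$, so its norm is at most $\sqrt{8\Lambda}\le3\sqrt\Lambda$. It is locally Lipschitz. Along any line, its derivative is almost everywhere bounded by $\|\nabla h_j\|^2/\Lambda+2\le10$ where $h_j\le2\Lambda$, and is zero elsewhere. The gradient of $p$ is bounded by $1$ and is $1$-Lipschitz.

In the variable $\theta$, every reward gradient is therefore bounded by $3\beta\lambda\sqrt\Lambda=L_r$ and has Lipschitz constant at most $10\beta\lambda^2\le L_g$. So Assumption~\ref{as} holds.

With one state, $\pi_\theta\propto\pi^0e^{r_\theta/\beta}$. Since $e^{3\Lambda/2}=dU$, we get $\pi_\theta(a^+)=1/(2+2e^pY)$ and
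\begin{equation}\label{eq:Lhard}
L=\text{const}-w_1H\log(1+e^pY),\qquad Y:=1-\frac1U+\sum_je^{-\omega(h_j)} .
\end{equation}
Let $W:=\sum_je^{-h_j}=\sum_j\chi_jF_j$, which lies in $[1/e,1]$. We have $e^{-h_j}\le e^{-\omega(h_j)}\le e^{-h_j}+e^{-\Lambda}$, so $1\le Y\le3$. As $p\ge0$ and $p(0)=0$, it follows that $\Delta\le w_1H\log2\le w_1H$.

\subsubsection{A Wrong Sign Forces a Large Gradient}

We show that
\begin{equation}\label{eq:big}
\min_jx_j\le0\quad\Longrightarrow\quad\|\nabla L(\theta)\|\ge\frac{w_1HL_r}{8640\,\beta d\Lambda}.
\end{equation}
Let $i$ be the first index with $x_i\le B$, and write $\partial_i=\partial/\partial x_i$. By Lemma~\ref{lem:aux2}(b) and \eqref{eq:Lam}, $\Gamma_{i-1}\ge1-de^{-2\Lambda}\ge0.99$. Summation by parts gives
\[
\sum_j(\partial_i\chi_j)F_j=\sum_{j<d}(\partial_i\Gamma_j)(F_{j+1}-F_j)\le0 .
\]
Therefore
\begin{equation}\label{eq:dW}
\partial_iW\le\sum_j\chi_j\,\partial_iF_j=-\frac{\Phi'(x_i/B)}{dB}\sum_{j\ge i}\chi_jF_j\le-\frac{0.99\,\Phi'(x_i/B)}{e\,dB}.
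\end{equation}
The $j$th terms of $\partial_iY$ and $\partial_iW$ differ only if $h_j>\Lambda$. In that case their absolute values are at most $3\sqrt\Lambda e^{-\Lambda}$ and $2\sqrt{h_j}e^{-h_j}\le2\sqrt\Lambda e^{-\Lambda}$, respectively. By \eqref{eq:Lam},
\begin{equation}\label{eq:dY}
|\partial_iY-\partial_iW|\le5d\sqrt\Lambda\,e^{-\Lambda}\le\frac1{120\,dB}.
\end{equation}
There are two cases.
\begin{itemize}
\item If $-2B\le x_i\le B$, then $\partial_ip\le0$. Since $0.99\,\Phi'(2)/e>1/60$, \eqref{eq:dW} and \eqref{eq:dY} give $\partial_iY\le-1/(120\,dB)$.
\item If $x_i<-2B$, then $\partial_ip=-1/(dB)$, while \eqref{eq:dW} and \eqref{eq:dY} give $\partial_iY\le1/(120\,dB)$.
\end{itemize}
In both cases $\partial_i(p+\log Y)\le-1/(360\,dB)$, because $1\le Y\le3$. Also $e^pY/(1+e^pY)\ge1/2$. Differentiating \eqref{eq:Lhard} gives $\|\nabla L(\theta)\|\ge w_1H\lambda/(720\,dB)$, which is \eqref{eq:big}.

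\subsubsection{Few Signs Are Learned}

Let $j(\theta)$ be the first index $j$ with $z_j\theta_j\le0$, or $d$ if there is none. For $j>j(\theta)$ we have $\chi_j\le\Phi(-b)\le e^{-2\Lambda}$, so the action $(j,\kappa_j)$ has zero reward and zero gradient at $\theta$. The answer to a policy query at $\theta$ is thus determined by the pairs $(z_j,\kappa_j)$ with $j\le j(\theta)$. Draws from $\mathcal D$ and $\mathcal P$ reveal nothing about the signs or keys.

Allow the algorithm $K+1$ policy queries, and treat its output as one more. Consider the following modified game, with a counter $j^*$ that starts at $0$.
\begin{itemize}
\item A policy query at $\theta$ replaces $j^*$ by $\max\{j^*,j(\theta)\}$ and reveals all $(z_j,\kappa_j)$ with $j\le j^*$.
\item A sample query at $(j,\kappa)$ with $j>j^*$ is answered by the zero function. Other sample queries are answered truthfully.
\item The game stops if the algorithm tries to exceed its policy queries or to make more than $8N$ sample queries.
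\end{itemize}
In this game every answer depends only on revealed pairs, and $j(\theta)$ is a stopping time for the sequence of pairs. Given the history, the unrevealed pairs therefore remain independent and uniform.

Consequently a policy query raises $j^*$ by at least $l$ with probability at most $2^{1-l}$, and so by at most $2$ in expectation. By Markov's inequality, $j^*$ reaches $d$ with probability at most $2(K+2)/d=1/4$. Likewise each sample query is answered falsely with probability at most $1/U$, so some answer is false with probability at most $8N/U\le1/8$. Finally, the real run makes more than $8N$ sample queries with probability at most $1/8$.

Outside these three events the real and modified runs agree and $j(\hat\theta)<d$, so \eqref{eq:big} applies. This has probability at least $1/2$ on average over signs and keys, and hence for some fixed choice of them.

It remains to replace $(\pi^0,r_\theta)$ by $(\pi_{\theta_0},r_\theta-r_{\theta_0})$. This changes neither $\pi_\theta$ nor $L$, and makes the initial reward zero. A $(K,N)$-algorithm for the new instance can be simulated on the old one with one extra policy query at $\theta_0$, which we allowed. Together with $\Lambda\le\Lambda_0+1$, this proves the theorem.

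\subsection{Proof of Theorem~\ref{thm:minimax}}

The lower bound follows from Theorem~\ref{thm:lower}, since $\log(dN)=\cO(\log N)$ when $N\ge K^4$.

For the upper bound, run $Km$ rounds of Algorithm~\ref{alg}, with no warm start and $J=0$. In round $k$ use the exact anchor $(\pi_{\theta_k},V_{\theta_k})$. Its residual is $(r_\theta-r_{\theta_k})/\beta$, which can be evaluated without knowing $V_{\theta_k}$. Condition \eqref{eq:inv} holds, so Appendix~\ref{app:b} gives
\begin{equation}\label{eq:Km}
\E\|\nabla L(\hat\theta)\|^2\le\frac{8\Delta_0^2}{\delta^2K^2m^2}+\frac{40\nu^2}n .
\end{equation}
All we need in round $k$ is a way to sample from $\pi_{\theta_k}$. If $m$ divides $k$, we make a policy query.

Otherwise we use the anchor of round $k-1$, whose ball contains $\theta_k$. At a state $s$, propose $a\sim\pi_{\theta_{k-1}}(\cdot|s)$. Draw $\hat A(s,a)$ and $\hat Z(s,a)$, evaluate them at $\theta_k$, and accept $a$ with probability $(1+\hat A+\hat Z)/2$. By Lemma~\ref{lem:est}, this number lies in $[0,1]$, and its mean given $a$ is
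\[
\frac{\pi_{\theta_k}(a|s)}{2\,\pi_{\theta_{k-1}}(a|s)} .
\]
Repeating with fresh randomness until acceptance therefore yields an exact draw from $\pi_{\theta_k}(\cdot|s)$, after two trials in expectation.

Suppose a proposal has expected cost at most $C\ge1$. A trial uses one proposal and calls the reward model at the proposed pair. In expectation it also uses at most $4/3$ transitions and $8/3$ trees. Its expected cost is at most $C+7/3+24HC\le28HC$. By Wald's identity an accepted action costs at most $56HC$ in expectation. So $j$ rounds after a policy query, an action costs at most $(56H)^j$. The total expected simulation cost is at most
\[
K\sum_{j=0}^{m-1}2n\big(1+9H(56H)^j\big)\le Kn(56H)^m .
\]
There are also $4Kmn$ draws from $\mathcal D$ and $\mathcal P$.

Choose $m=\lfloor\log N/(10\log(56H))\rfloor$ and $n=K^2m^2$. Since $K^3\le N^{3/4}$, the expected number of sample queries is at most $N^{3/4}m^2(N^{1/10}+4m)$. For large $K$ this is at most $N$, and $m\ge1$. There are $K$ policy queries, and \eqref{eq:Km} is $\cO((K\log N)^{-2})$.

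\subsection{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[see \citealp{geist,cen}]\label{lem:aux1}
The operator
\[
(\cT_\theta V)(s)=\beta\log\sum_a\pi^0(a|s)\exp\big((r_\theta+\gamma PV)(s,a)/\beta\big)
\]
is a monotone $\gamma$-contraction in the supremum norm. Its unique fixed point is $V_\theta$, and the optimal policy is \eqref{eq:opt}. For $\pi^+$ as in \eqref{eq:spi}, $V^\pi_\theta\le\cT_\theta V^\pi_\theta\le V^{\pi^+}_\theta\le V_\theta$.
\end{lemma}

\begin{lemma}\label{lem:aux2}
(a) If $|X|\le y$, then $0\le\log\E e^X-\E X\le y^2/2$.

(b) We have $0<(-\log\Phi)''<1$ on $\mathbb R$, and $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$.

(c) If $h\ge0$ on $\mathbb R^d$ has an $\ell$-Lipschitz gradient, then $\|\nabla h\|^2\le2\ell h$.
\end{lemma}

Part (a) combines Jensen's inequality with Hoeffding's lemma. In (b), the first bound is due to \citet{sampford} and the second is the Chernoff bound. Part (c) follows from $0\le h(x-\nabla h(x)/\ell)\le h(x)-\|\nabla h(x)\|^2/(2\ell)$.

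\end{document}
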